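\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\begin{frontmatter}

\title{Hidden asymmetry in the distribution semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weitk\"amper showed that a relational block model is the reduct of a determinate probabilistic logic program if it is not essentially asymmetric. We show that the converse fails from arity three onwards, and we determine exactly when asymmetry can be compiled into probabilistic facts. For block models the answer is a combinatorial condition on the possible worlds. It is checkable in polynomial time up to arity three and NP-complete from arity four. More generally, we decide whether a block model with hidden predicates can be defined from probabilistic facts together with a second block model, such as the random tournament of a disjunctive rule. This relation is given by finitely many linear conditions on the parameters of the two models, and it lies in NP for every fixed arity. The proof bounds the hidden information that a program can need, and it gives a finite certificate for the equality of two reducts on all domains.
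\end{abstract}

\begin{highlights}
\item Essentially asymmetric block models can be reducts of determinate programs
\item Eliminability of asymmetry is decidable, and NP-complete in each arity from four
\item No single block model supplies all the asymmetry that the distribution semantics lacks
\end{highlights}

\end{frontmatter}

\section{Introduction}

Under the distribution semantics \cite{Poole93,Sato95}, a random world is computed deterministically from independent probabilistic facts. With positive probability all these facts are false, and then the program cannot tell the domain elements apart. So no program orients every pair of elements, although the disjunctive rule $R(x,y)\vee R(y,x)$ does this when its minimal models are weighted equally.

Weitk\"amper \cite{W22} made this observation part of a classification. A projective generalised probabilistic logic program (PLP) induces a family with the Strong Independence Principle (SIP) of Ronel and Vencovsk\'a \cite{RV16}, that is, a block model of higher arity. This block model is not \emph{essentially asymmetric}: whatever has been decided on the proper subsets of a set can be extended to that set without losing a symmetry. Conversely, every such block model is the reduct of a determinate PLP. The reducts of projective generalised PLP are therefore the reducts of block models that are not essentially asymmetric.

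This description quantifies over all hidden signatures, and it gives no test for a particular model. We therefore ask: \emph{when can the asymmetry of a given model be compiled into probabilistic facts, and when can it be obtained from the asymmetry of another model?}

One might expect essential asymmetry to be the test. It fails in both directions. Some essentially asymmetric block models are reducts of determinate PLP (Example~\ref{ex:pref}), and some reducts of block models give positive probability to every world and yet are out of reach (Example~\ref{ex:noisy}).

We answer both parts of the question, in all arities. Theorem~\ref{thm:main} reduces them to a search over finitely many linear programs, even if the target model has hidden predicates. If it has none, Theorem~\ref{thm:default} gives an explicit criterion, which turns the sufficient condition of \cite[Theorem~2]{W22} into a necessary and sufficient one. Theorem~\ref{thm:np} shows that the criterion is NP-complete from arity four.

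Several of our tools have a history. We use the Aldous--Hoover representation theorem, and Proposition~\ref{prop:match} is a finite counterpart of Hoover's theorem on equivalent representations \cite[Chapter~7]{K05}. Its statement is modelled on probabilistic bisimulation \cite{LS91}. Merging indistinguishable hidden states follows the twin reduction for weighted graphs \cite{L06}. Random orderings of tuples occur in the representations of Crane and Towsner \cite{CT15}, and Coregliano and Towsner \cite{CT24} use them to remove lower-order variables from quasirandom structures. Those representations have continuous hidden variables. The difficulty here comes from having only finitely many facts on each tuple, so that ties have positive probability.

\section{Frameworks}

We first restate block models in a form that makes their symmetries visible. We then define the reducibility to be classified.

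\subsection{Preliminaries}

Signatures are finite and relational, without nullary symbols, and quantifier-free formulas may use equality. We write $[g]=\{1,\dots,g\}$. Throughout, $L$ is the \emph{visible} signature and $r$ is an upper bound for its arities. An $L$-family assigns to each finite set $D$ a distribution on the $L$-structures with domain $D$. A construction is \emph{equivariant} if it commutes with bijections of the underlying sets.

\begin{defn}
A \emph{cell system} assigns a finite nonempty set of \emph{cells} to each set $B$ with $1\le |B|\le r$. Bijections between such sets act on cells, compatibly with composition. Equivalently, a cell system consists of a finite nonempty $S_g$-set for each $g\le r$.

A \emph{world} on $D$ selects a cell for each $B\subseteq D$ with $1\le |B|\le r$. Its \emph{$g$-trace} consists of the cells on sets of size at most $g$. Its \emph{boundary} at $B$ consists of the cells on the nonempty proper subsets of $B$.
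\end{defn}

A signature gives a cell system in which a cell on $B$ is a truth assignment to the atoms whose set of entries is exactly $B$. Conversely, any cell system can be coded by relations. For each cell $e$ on $[g]$ take a $g$-ary predicate, true of those enumerations of $B$ that carry $e$ to the cell on $B$.

\begin{defn}
A \emph{block model} $Y$ is a cell system with an equivariant assignment of a distribution $p_Y(\cdot\mid\theta)$ on the cells on $B$ to each boundary $\theta$ at $B$. These distributions are its \emph{kernels}. It generates a world in rounds $g=1,\dots,r$. In round $g$ the cells on the $g$-sets are drawn independently, each from the kernel at its boundary.

Worlds, traces and boundaries of positive probability are \emph{possible}, and a cell $e$ is \emph{possible over} $\theta$ if $p_Y(e\mid\theta)>0$. Kernels need only be given at possible boundaries. The \emph{width} of $Y$ is the largest number of cells possible over one possible boundary. We call $Y$ \emph{context-free} if its kernels do not depend on the boundary.

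A block model \emph{over $L$} has in addition an equivariant map from its cells to the cells of $L$, their \emph{visible parts}. The $L$-family obtained in this way is the \emph{reduct} $Y|L$.
\end{defn}

The block models on the cell system of a signature are exactly the projective families with SIP (\cite{RV16}, restated in \cite[Section~3.1]{W22}). By the coding above, the families $Y|L$ are exactly the reducts of such families to $L$. A block model is \emph{essentially asymmetric} if it has a possible boundary $\theta$ over which no possible cell is fixed by $\Aut(\theta)$.

\begin{exam}
The \emph{choice model} $\Ch_n$ selects a uniformly random element from every $n$-set, independently. On sets of any other size it has a single cell. Thus $\Ch_2$ is the random tournament. The \emph{trivial} model $\mathbf 1$ has a single cell on every set. All these models are context-free.
\end{exam}

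\subsection{Programs over a block model}

\begin{defn}
Let $Q$ be a block model, coded by relations. A \emph{program over $Q$} has finitely many new predicates, each with a weight in $(0,1)$. Their ground atoms, the \emph{facts}, hold with the probabilities given by these weights, independently of each other and of $Q$. The program defines each relation of $L$ by a quantifier-free formula in the new predicates and those of $Q$.

We write $P\preceq Q$ if some program over $Q$ defines the $L$-family $P$. We call $P$ \emph{representable} if $P\preceq\mathbf 1$.
\end{defn}

The representable families are the reducts of determinate PLP. By \cite{W22} they are also the reducts of projective generalised PLP.

\begin{exam}\label{ex:pref}
Consider the following program, with visible predicates \texttt{rivals} and \texttt{prefers}.
\begin{verbatim}
  0.5 :: f(X,Y).
  0.5 :: h(X,Y,Z).
  o(X,Y) :- f(X,Y), \+ f(Y,X).
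  rivals(X,Y) :- o(X,Y).
  rivals(X,Y) :- o(Y,X).
  prefers(Z,X,Y) :- o(X,Y), h(X,Y,Z), Z \= X, Z \= Y.
  prefers(Z,X,Y) :- o(Y,X), \+ h(Y,X,Z), Z \= X, Z \= Y.
\end{verbatim}
Rivalry is a uniformly random undirected graph. Given this graph, each third party prefers exactly one of any two rivals, and these preferences are independent and fair. So the reduct is a block model. Suppose that $a,b$ are the only rivals in $\{a,b,c\}$. Then the transposition $(a\,b)$ fixes the boundary but no possible cell. The reduct is therefore both essentially asymmetric and representable.
\end{exam}

\begin{exam}\label{ex:noisy}
Write a hidden random tournament as signs $t_{ab}=-t_{ba}$, and put $s_{abc}=t_{ab}t_{bc}t_{ca}$. Given $t$, let the visible signs $x_{abc}$ on injective triples be independent with mean $s_{abc}/2$. Atoms with repeated entries are fair coins. Every visible world has positive probability, so the visible family is not essentially asymmetric in the sense of \cite{W22}.

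It is not representable. Indeed $s_{abd}s_{bcd}s_{cad}=-s_{abc}$. On an infinite domain, the average of $-8x_{abd}x_{bcd}x_{cad}$ over $d$ therefore converges almost surely to $s_{abc}$. In particular, the limits for $(a,b,c)$ and $(b,a,c)$ almost surely differ. In a program over $\mathbf 1$, however, the terms of this average are independent and identically distributed given the facts on $\{a,b,c\}$. When these facts are all false, the two limits agree by symmetry.
\end{exam}

\subsection{Array representations}

A block model also generates an exchangeable random world on $\N$. We use the Aldous--Hoover theorem in the following form \cite[Theorem~7.22]{K05}. Every exchangeable random world on $\N$ can be realised from independent uniform variables $U_A\in[0,1]$, for $A\subset\N$ with $0\le|A|\le r$, and Borel functions $f_1,\dots,f_r$. Here, almost surely, for every injection $a:[g]\to\N$ the cell on $a([g])$, pulled back along $a$, equals $f_g((U_{a(I)})_{I\subseteq[g]})$. We call this an \emph{array representation}.

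The first proposition says that hidden variables on the boundary of a set cannot predict a block model better than its own boundary does. The proof is the box-norm argument of hypergraph regularity \cite{G07}; compare the unique coupleability of quasirandom structures in \cite{CR23}.

\begin{prop}\label{prop:rigid}
In every array representation of a block model $Y$, the cell on $B$ has conditional law $p_Y(\cdot\mid\theta)$ given $(U_A)_{A\subsetneq B}$, where $\theta$ is the boundary at $B$.

Consequently, let $\Delta$ be a family of sets closed under subsets. Given $(U_A)_{A\in\Delta}$, the cells outside $\Delta$ are generated by the kernels of $Y$ from the cells in $\Delta$.
\end{prop}

\begin{proof}
Take $B=[g]$ and a cell $e$. Let $\varphi$ be the indicator that the cell on $B$ is $e$, minus $p_Y(e\mid\theta)$. For $i\in[g]$ let $h_i$ be a function of $(U_A)_{A\subseteq B\setminus\{i\}}$ with $|h_i|\le1$.

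Condition on the variables whose index omits $1$, which determine $h_1$. By Cauchy--Schwarz, $|\E[\varphi h_1\cdots h_g]|^2$ is at most the expected product of two copies of $\varphi h_2\cdots h_g$, in which $1$ is replaced by two different elements. Both copies of $h_2$ omit the element $2$, so the step can be repeated. After $g$ steps we have
\[
|\E[\varphi h_1\cdots h_g]|^{2^g}\le \E\Big[\prod_{x\in\{0,1\}^g}\varphi_x\Big],
\]
where the $\varphi_x$ are copies of $\varphi$ on $2^g$ distinct $g$-sets. Given the $(g-1)$-trace of $Y$, they are independent with mean zero. So the right side vanishes. The products $h_1\cdots h_g$ span a dense subspace of the square-integrable functions of $(U_A)_{A\subsetneq B}$, and the first claim follows.

For the second, reveal the remaining $U_B$ on any finite domain in order of size. Each new cell follows its kernel given all earlier variables. It therefore also does so given $(U_A)_{A\in\Delta}$ and the earlier cells.
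\end{proof}

Suppose that $Y|L=Z|L$. Draw the visible world on $\N$, and then draw worlds of $Y$ and $Z$ independently from their conditional laws given it. The pair is exchangeable, so it has an array representation. We call this a \emph{joint representation} of $Y$ and $Z$. Its two components have the same visible part almost surely, and Proposition~\ref{prop:rigid} applies to each of them.

\section{Classification of representable families}

Two things stand in the way of deciding $Z|L\preceq Q$. A program must be correct on infinitely many domains, and it may use any number of predicates. We deal with these in turn.

\subsection{Matchings}

An \emph{ordered} block model has kernels on $[1],\dots,[r]$ that need not be equivariant. It generates worlds on linearly ordered domains, identifying each $g$-set with $[g]$ in increasing order.

\begin{defn}
Let $Y$ and $Z$ be block models over $L$. A \emph{matching} of $Y$ and $Z$ is an ordered block model whose cells are pairs of a $Y$-cell and a $Z$-cell, and whose kernel at each possible boundary $(\theta,\theta')$
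\begin{enumerate}
\item has marginals $p_Y(\cdot\mid\theta)$ and $p_Z(\cdot\mid\theta')$, and
\item is concentrated on pairs with equal visible parts.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:match}
$Y|L=Z|L$ if and only if $Y$ and $Z$ have a matching.
\end{prop}

\begin{proof}
On any finite domain, ordered arbitrarily, a matching generates worlds of $Y$ and $Z$ with the correct laws and the same visible part. This proves one direction.

For the other, take a joint representation, and evaluate its functions $f_g$ on increasing enumerations. For $u=(u_A)_{A\subsetneq B}$ let $c(\cdot\mid u)$ be the law of the pair of cells on $B$ when $U_B$ is uniform. By Proposition~\ref{prop:rigid}, for almost every $u$ this law satisfies conditions 1 and 2 at the boundary determined by $u$.

Draw $u_\emptyset$ uniformly. For each $B\subset\N$ with $1\le|B|\le r$, draw an infinite \emph{stock} of uniform values, all independently. There are countably many ways to choose $B$ and to form $u$ from $u_\emptyset$ and one stock value for each nonempty $A\subsetneq B$. Almost surely, for all of them, $c(\cdot\mid u)$ satisfies conditions 1 and 2, and every pair in its support is produced by some value in the stock of $B$. Fix such an outcome.

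By recursion on $|B|$ we now define the \emph{reached} boundaries $\eta$ at $B$, kernels $c_B(\cdot\mid\eta)$, and a representative value for every pair in their supports. Call $\eta$ reached if for each nonempty $A\subsetneq B$ its boundary at $A$ is reached and its pair on $A$ lies in the support of $c_A$ there. The representatives of these pairs, with $u_\emptyset$, form a tuple $u$ that determines the boundary $\eta$. Put $c_B(\cdot\mid\eta)=c(\cdot\mid u)$. Represent each pair in its support by the first stock value that produces it from $u$.

Colour $B$ by the set
\[
\{(\eta,j):\eta\text{ is reached at }B\text{ and }c_B(j\mid\eta)>0\},
\]
transported to $[|B|]$ in increasing order. There are finitely many colours. By Ramsey's theorem there is an infinite $M\subseteq\N$ on whose subsets the colour depends only on the size. For each $g\le r$, use $c_B$ for one $g$-set $B\subset M$ as the kernel on $[g]$. Being reached at $B$ depends only on the colours of the proper subsets of $B$. By induction on $g$, the possible boundaries of this ordered model are thus exactly the reached ones. Hence it is a matching.
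\end{proof}

The order cannot be dropped, even though $Y$ and $Z$ are equivariant.

\begin{exam}\label{ex:parity}
Let $Y$ give each 3-set a fair sign $y_{abc}$ that is symmetric in its indices. Let $Z$ give it a fair sign $z_{abc}$ that is alternating. In both models the only visible datum is a sign on each 4-set, namely
\[
y_{abc}y_{abd}y_{acd}y_{bcd}\qquad\text{and}\qquad z_{abc}z_{abd}z_{acd}z_{bcd}
\]
respectively. Both products are symmetric in $a,b,c,d$. Setting $y=z$ on increasing triples gives a matching, so the reducts agree. An equivariant kernel on pairs would make $y$ and $z$ independent, since a transposition fixes $y$ and negates $z$. The visible signs could then differ.

Note also that $Z|L$ is representable, although no cell of $Z$ on a 3-set is symmetric.
\end{exam}

\subsection{Symmetric covers}

\begin{defn}
A block model $W$ is \emph{symmetric over $Q$} if it has an equivariant map from its cells to those of $Q$, their \emph{$Q$-parts}, such that at every possible boundary $\theta$:
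\begin{enumerate}
\item[(S1)] the $Q$-part of the cell has law $p_Q(\cdot\mid\theta^Q)$, where $\theta^Q$ is the $Q$-part of $\theta$;
\item[(S2)] each $Q$-cell $d$ possible over $\theta^Q$ is the $Q$-part of a possible cell that is fixed by all permutations fixing both $\theta$ and $d$.
\end{enumerate}
If $W$ is also a block model over $L$ with $W|L=P$, we call it a \emph{symmetric cover} of $P$ over $Q$.
\end{defn}

By choosing on orbit representatives, we can select the cells in (S2) equivariantly. We denote them by $s(\theta,d)$.

The next proposition is the relative form of the characterisation in \cite{W22}, and its tie-breaking construction comes from the proof of Theorem~2 there.

\begin{prop}\label{prop:cover}
$P\preceq Q$ if and only if $P$ has a symmetric cover over $Q$.
\end{prop}

\begin{proof}
Given a program, let a cell on $B$ consist of the $Q$-cell, the facts and the visible atoms whose set of entries is $B$. The visible atoms are an equivariant function of the boundary and the first two components. So this is a block model with (S1) and reduct $P$. Making all facts in the cell false gives (S2).

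Conversely, let $W$ be a symmetric cover. Write $\pi(\cdot\mid\theta,d)$ for its kernel conditioned on the $Q$-part $d$. Let $\varepsilon\in(0,1)$ be a lower bound for all $\pi(s(\theta,d)\mid\theta,d)$. We compute the cells of $W$ in order of size.

Using $m$ fair $g$-ary predicates, give each enumeration of a $g$-set $B$ an independent uniform ticket in $[2^m]$. Choose $m$ so that the probability $\beta$ of a tie for the highest ticket is below $\varepsilon$. Let $\theta$ be the boundary already computed and $d$ the $Q$-cell on $B$. In case of a tie, output $s(\theta,d)$. Otherwise identify $B$ with $[g]$ by the winning enumeration, and use further facts on that enumeration to draw a cell from
\[
\frac{\pi(\cdot\mid\theta,d)-\beta\,1_{s(\theta,d)}}{1-\beta}.
\]
Only finitely many distributions on $[g]$ occur here. Each can be sampled with finitely many facts, by the usual translation of annotated disjunctions \cite{VVB04}.

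By equivariance the law of the output does not depend on which enumeration wins. So the output has law $\pi(\cdot\mid\theta,d)$, independently for different $B$. With (S1), the computed world has the law of $W$. Its cell on $B$ is an equivariant function of the facts and $Q$-cells within $B$, so the visible atoms have quantifier-free definitions.
\end{proof}

We now bound the cover. Any one presentation of $P$, however asymmetric, limits how much hidden information a symmetric cover can need.

\begin{prop}\label{prop:small}
Let $Z$ have width $z$ and $Q$ width $q$. If $Z|L$ has a symmetric cover over $Q$, then it has one of width at most $r!\,q(z+1)$.
\end{prop}

\begin{proof}
Let $W$ be a symmetric cover. For a possible $g$-trace $\tau$ of $W$ on a finite set $D$, let $K_W(\tau)$ be the law of the visible world on $D$ given $\tau$. Define $K_Z$ likewise.

Let $e,e'$ be possible over a possible boundary $\theta$ at a $g$-set $B$. Call them \emph{twins} if replacing $e$ by $e'$ leaves $K_W(\tau)$ unchanged, for every finite $D\supseteq B$ and every possible $g$-trace $\tau$ on $D$ that extends $(\theta,e)$. The modified trace is again possible, so this is an equivariant equivalence relation.

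\emph{Step 1: there are at most $z$ twin classes over $\theta$.}
Take a joint representation of $W$ and $Z$, and let $\tau_W,\tau_Z$ be their $g$-traces on a finite $D$ with $B\subseteq D\subset\N$. By Proposition~\ref{prop:rigid}, both sides of
\begin{equation}\label{eq:K}
K_W(\tau_W)=K_Z(\tau_Z)
\end{equation}
are the law of the visible world given $(U_A)_{|A|\le g}$. So (\ref{eq:K}) holds almost surely.

Replace $U_B$ by an independent copy $U'_B$. The two traces change only on $B$, and (\ref{eq:K}) still holds almost surely. If the $Z$-cell on $B$ is unchanged, then so is $K_W(\tau_W)$. Moreover, given $(U_A)_{A\subseteq B}$ and $U'_B$, every possible $g$-trace extending the $W$-world on $B$ occurs as $\tau_W$ with positive probability, again by Proposition~\ref{prop:rigid}. There are only countably many $D$. Hence, almost surely, if $U_B$ and $U'_B$ give the same $Z$-cell then they give twin $W$-cells.

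Fix a typical value of $(U_A)_{A\subsetneq B}$ that yields the boundary $\theta$. Given this value, at most $z$ cells of $Z$ have positive probability. Every cell possible over $\theta$ occurs together with one of them with positive probability. Any two that occur with the same $Z$-cell are twins. This proves the claim.

\emph{Step 2: shrinking the kernels.}
Say that two cells possible over $\theta$ are of the same \emph{kind} if they are twins and have the same $Q$-part. There are at most $qz$ kinds. Take one cell of each kind and all the cells $s(\theta,d)$, and close this set under $\Aut(\theta)$. The resulting set $C(\theta)$ has at most $g!\,(qz+q)$ elements. Do this for one boundary of each isomorphism type, and transport it to the others.

Define $W'$ by spreading the probability of each kind uniformly over its members in $C(\theta)$. These kernels are equivariant. They preserve the law of the $Q$-part and keep each $s(\theta,d)$ possible. So $W'$ is symmetric over $Q$ and has the required width. Everything possible in $W'$ is possible in $W$.

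\emph{Step 3: the reduct is unchanged.}
We show by downward induction on $g$ that $K_{W'}=K_W$ on the $g$-traces possible in $W'$. For $g=r$ the trace determines the visible world. For a $(g-1)$-trace $\sigma$, the law $K_W(\sigma)$ is the average of $K_W(\tau)$ over independent choices of the cells on $g$-sets. By the induction hypothesis, $K_{W'}(\sigma)$ is the same average taken with the new kernels. Replacing one cell at a time shows that $K_W(\tau)$ depends only on the twin classes of these cells. The old and new kernels give each twin class the same probability, so the averages agree. The case $g=0$ says that $W'|L=W|L$.
\end{proof}

For algorithmic statements, a block model is given by explicit tables. They list its cells with their $S_g$-actions and visible parts, and its rational kernels at all possible boundaries on $[1],\dots,[r]$. Its \emph{support} is the list of possible boundaries and the cells possible over them.

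\begin{thm}\label{thm:main}
Let $Z$ be a block model over $L$ of width $z$, and let $Q$ be a block model of width $q$.
\begin{enumerate}
\item $Z|L\preceq Q$ if and only if $Z$ has a matching with a block model that is symmetric over $Q$ and has width at most $r!\,q(z+1)$.
\item Fix the cells, visible parts and supports of $Z$ and $Q$. Then the kernels for which $Z|L\preceq Q$ form a finite union of sets defined by rational linear equations and inequalities, and such a description can be computed.
\item The relation $Z|L\preceq Q$ is decidable. For fixed $r$ it is in NP.
\end{enumerate}
\end{thm}

\begin{proof}
Part 1 combines Propositions~\ref{prop:match}, \ref{prop:cover} and~\ref{prop:small}.

Put $N=r!\,q(z+1)$. A model $W$ of width at most $N$ has at most $N^{2^r}$ possible worlds on each $[g]$ with $g\le r$. After discarding unused cells, it has at most that many cells on $[g]$. A \emph{pattern} consists of a cell system of this size with visible parts and $Q$-parts, an equivariant support for $W$ satisfying (S2), and a support for the matching satisfying condition 2. There are finitely many patterns, and they can be listed. For fixed $r$, each has polynomial size and can be checked in polynomial time.

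Given a pattern, introduce an unknown for each entry in the supports of $W$ and of the matching. It remains to require positivity, equivariance of the kernels of $W$, condition (S1), and the marginal condition 1. All of these are linear in the unknowns and the kernels of $Z$ and $Q$ jointly. Fourier--Motzkin elimination of the unknowns gives part 2. For part 3, guess a pattern and solve its linear program.
\end{proof}

By Proposition~\ref{prop:cover}, any $P\preceq Q$ is the reduct of a block model. So Theorem~\ref{thm:main} covers every family for which the answer could be positive.

\subsection{Default rules}

If the target is itself a block model and $Q$ is context-free, the probabilities turn out to be irrelevant. Example~\ref{ex:pref} shows the mechanism. A program may attach a hidden linear order to a set, as long as it keeps one default outcome for which it needs none. The hidden order then destroys symmetries of larger sets.

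\begin{defn}
Let $P$ be a block model on the cells of $L$, and let $Q$ be context-free. An \emph{annotation} of a boundary gives each of its sets of size at least two either a linear order or a possible $Q$-cell. Singletons and sets with an order are \emph{marked}.

A \emph{default rule} $\delta$ for $P$ over $Q$ is defined by recursion on $g=2,\dots,r$. An annotated boundary $\theta^*$ at a $g$-set is \emph{admissible} if its underlying boundary $\theta$ is possible and each unmarked set $A$ in it carries the cell $\delta(\theta^*_A,d_A)$. Here $\theta^*_A$ is the annotated boundary at $A$, and $d_A$ is the annotation of $A$. To each admissible $\theta^*$ and each possible $Q$-cell $d$, the rule must equivariantly assign a cell $\delta(\theta^*,d)$ that is possible over $\theta$.
\end{defn}

\begin{thm}\label{thm:default}
Let $P$ be a block model on the cells of $L$, and let $Q$ be context-free. Then $P\preceq Q$ if and only if $P$ has a default rule over $Q$. In particular, this depends only on the supports of $P$ and $Q$.
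\end{thm}

\begin{proof}
Let $\delta$ be a default rule, and let $\varepsilon>0$ be below all positive kernel values of $P$. We define a cover $W$ with cells $(e,d,m)$, where $e$ is a $P$-cell, $d$ is a $Q$-cell, and $m$ is a linear order or blank. A boundary of $W$ yields an annotated boundary $\theta^*$ by keeping $m$ where it is an order and $d$ elsewhere.

On singletons, draw $e$ and $d$ independently and let $m$ be the only order. On a larger $g$-set with admissible $\theta^*$, draw $d$ from $Q$. Given $d$, choose $(\delta(\theta^*,d),d,\text{blank})$ with probability $\varepsilon$. For each order $m$, choose $(e,d,m)$ with probability
\[
\frac{p_P(e\mid\theta)-\varepsilon\,1\{e=\delta(\theta^*,d)\}}{g!}.
\]
Only admissible boundaries arise. The component $e$ always has law $p_P(\cdot\mid\theta)$, so $W|L=P$. Condition (S1) is clear, and the blank cells give (S2). Proposition~\ref{prop:cover} yields $P\preceq Q$.

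Conversely, let $W$ be a symmetric cover. An array representation of $W$ is also one of $P$. By Proposition~\ref{prop:rigid}, over a possible boundary $\eta$ of $W$ with visible part $\theta$, the visible cell has law $p_P(\cdot\mid\theta)$. So every $e$ possible over $\theta$ is the visible part of a cell $\ell(\eta,e)$ possible over $\eta$. Fix these lifts on each $[g]$, without regard to equivariance.

We define $\delta$ by recursion, together with a lift of each admissible annotated boundary to a possible boundary of $W$ with the same visible cells. Suppose that the annotated boundary $\theta^*_A$ at $A$ has been lifted to $\eta$. Let $\delta(\theta^*_A,d)$ be the visible part of $s(\eta,d)$. This exists for every possible $d$, because $Q$ is context-free. If $A$ is unmarked with annotation $d$, lift its cell to $s(\eta,d)$. If $A$ is marked and carries $e$, identify $A$ with $[|A|]$ by its order and use $\ell(\eta,e)$. Isomorphisms of annotated boundaries preserve the orders. Hence the lift is equivariant, and so is $\delta$.
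\end{proof}

For $Q=\mathbf 1$ and small arities the criterion can be unwound. We call the possible cells on singletons \emph{colours}.

\begin{cor}\label{cor:small}
For $r\le2$, a block model is representable if and only if it is not essentially asymmetric.

For $r=3$, it is representable if and only if one can choose, for each colour $v$, a symmetric cell $e_v$ possible between two elements of colour $v$, with the following property. Let $\theta$ be a possible boundary at a 3-set and $H\le\Aut(\theta)$. If every pair reversed by some element of $H$ carries the chosen cell of its colour, then $H$ fixes a cell possible over $\theta$.
\end{cor}

\begin{proof}
Boundaries at pairs have no annotations. So a default rule on pairs amounts to a choice of the $e_v$, together with an unconstrained choice for each two distinct colours. This gives the first statement.

A pair reversed by an automorphism of an admissible boundary is unmarked and has one colour $v$, so it carries $e_v$. The stated property therefore allows an equivariant choice of defaults on 3-sets. Conversely, let a default rule be given, and let $\theta$ and $H$ be as stated. The pairs that $H$ never reverses can be ordered $H$-invariantly, orbit by orbit. This annotation is admissible, and its default is fixed by $H$.
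\end{proof}

In Example~\ref{ex:pref} the chosen cell is the absence of rivalry. On four elements, the choices for different colours begin to interact.

\begin{thm}\label{thm:np}
Representability of block models is decidable in polynomial time for $r\le3$, and it is NP-complete for every fixed $r\ge4$. The relation $Z|L\preceq Q$ is therefore also NP-complete for every fixed $r\ge4$.
\end{thm}

\begin{proof}
Any two pairs in a 3-set meet. So each condition in Corollary~\ref{cor:small} involves at most one $e_v$, and the colours can be tested separately in polynomial time. Membership in NP is part of Theorem~\ref{thm:main}.

For hardness we reduce from 3-colourability \cite{GJS76}. Given a graph $(V,E)$, define a block model as follows, and code its cells by visible relations.
\begin{itemize}
\item Each element receives a uniformly random colour in $V$.
\item Each pair of equal colour receives a uniformly random symmetric label in $\{1,2,3\}$.
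\item If a 4-set has colours $v,v,w,w$ with $\{v,w\}\in E$, and its two labelled pairs have the same label, then one of its elements is selected uniformly.
\end{itemize}
All other cells are empty. The tables have size polynomial in $|V|$.

A default rule assigns a default label $\lambda(v)$ to each $v\in V$. Suppose that $\lambda(v)=\lambda(w)$ for an edge $\{v,w\}$. Take the admissible boundary with colours $v,v,w,w$ in which only singletons are marked. It calls for a selected element. It also has an automorphism without fixed points, which contradicts equivariance. So $\lambda$ is a proper 3-colouring.

Conversely, use a proper 3-colouring for the default labels. In an admissible boundary that calls for a selection, at least one labelled pair differs from its default and is therefore marked. Select the first element of that pair. If both labelled pairs are marked, use the one whose colour comes first in a fixed order on $V$. This is a default rule, and Theorem~\ref{thm:default} completes the reduction.
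\end{proof}

\subsection{Choice rules}

For context-free targets, the classification is purely group-theoretic.

\begin{prop}\label{prop:groups}
Let $P$ be a context-free block model on the cells of $L$, and let $Q$ be any block model. Then $P\preceq Q$ if and only if, for each $g\le r$, every subgroup of $S_g$ that fixes a possible $Q$-world on $[g]$ also fixes a possible $P$-cell on $[g]$.
\end{prop}

\begin{proof}
When all facts are false, the output of a program inherits every automorphism of the $Q$-world. This gives necessity. If the condition holds, the independent product of $P$ and $Q$ is a symmetric cover.
\end{proof}

\begin{cor}\label{cor:choice}
\begin{enumerate}
\item $\Ch_n\preceq\Ch_2$ if and only if $n\in\{1,2,4\}$.
\item Let $Q_r$ be the independent product of the $\Ch_p$ for primes $p\le r$. Then $Z|L\preceq Q_r$ for every block model $Z$ over $L$.
\item If $Q$ has more than one cell only on sets of size at most $k$, then $\Ch_p\not\preceq Q$ for every prime $p>k$.
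\end{enumerate}
\end{cor}

\begin{proof}
A permutation group fixes a tournament exactly when it reverses no pair, that is, when it has odd order. For $n\in\{1,2,4\}$, every subgroup of $S_n$ of odd order fixes a point. For odd $n\ge3$ an $n$-cycle fixes none. For even $n\ge6$, neither does the product of disjoint cycles of lengths $3$ and $n-3$. This proves part 1.

A possible $Q_r$-world on at most $r$ elements has no automorphism of prime order $p$, since such an automorphism would move the element selected from one of its $p$-cycles. These worlds are therefore rigid, and the product of $Z$ and $Q_r$ is symmetric over $Q_r$. This proves part 2.

For part 3, the group generated by a $p$-cycle acts freely on the nonempty proper subsets of $[p]$. Choosing possible cells orbit by orbit, in order of size, gives an invariant possible $Q$-world. The group fixes no element of $[p]$.
\end{proof}

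Part 1 mirrors the results of Tarski and Mostowski on the axiom of choice for finite sets \cite{M45}, where the same three numbers occur for the same group-theoretic reason. Outside the context-free case, the inequalities in Theorem~\ref{thm:main} are really needed.

\begin{exam}
For $0<\alpha<1$, let $T_\alpha$ colour each element red with probability $\alpha$ and place a random tournament on the red elements. All these models have the same support, but $T_\alpha\preceq T_\beta$ holds exactly when $\alpha\le\beta$.

If $\alpha\le\beta$, keep each red element with probability $\alpha/\beta$. If $\alpha>\beta$, some assignment of the facts on a single element must turn an element that is not red into a red one. Give this assignment to two such elements and make all other facts false. The input is then symmetric, but the output has to orient the pair.
\end{exam}

\section{Discussion and conclusion}

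Essential asymmetry is the exact obstruction to representing a block model in arity at most two. This covers the answer set and disjunctive programs that are separated from the distribution semantics in \cite{W22}. In higher arities, hidden facts on small sets can break the symmetries of larger ones, and the exact obstruction is the absence of a default rule. Essential asymmetry can be read off the tables of a model in polynomial time. By Theorem~\ref{thm:np}, no criterion with that property is correct in arity four unless $\mathrm{P}=\mathrm{NP}$.

The results are constructive. A solution of the linear program in Theorem~\ref{thm:main} gives a symmetric cover, and Proposition~\ref{prop:cover} compiles that cover into a determinate program. Proposition~\ref{prop:match} on its own decides whether two determinate programs with rational weights agree on their visible predicates over all domains.

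The results also measure what a disjunctive choice contributes when it is offered as a primitive to determinate programs. By Corollary~\ref{cor:choice}, the random tournament suffices for all binary block models. It also suffices for choosing one element out of four, but not one out of three. One choice rule for each prime suffices in general, and no finite collection of block models does.

Our arguments concern determinate programs without nullary predicates, and they require the base $Q$ to be a block model. We do not know whether $P\preceq Q$ remains decidable when $Q$ is only the reduct of one. We have also not determined the exact complexity of the general problem for $r\le3$, where Theorem~\ref{thm:main} places it in NP.

\end{document}
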